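# Guaranteed Margins for Double Preconditioning: When Validation Loss Certifies Test-Time Performance

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy trained by one-step regression can have negligible validation loss and still diverge when rolled out. Zhang et al. (2026) observed that **double preconditioning** (DoPr) improves rollouts without consistently improving validation loss. We prove such an effect for continuous-time imitation of an expert that is optimal under a quadratic action cost. We study undamped DoPr with a rotation-equivariant base optimizer, such as SGD, Muon or Shampoo.

Consider a deep linear network on fixed features that realize the expert, trained from a zero first layer on noiseless, full-rank batches. Every iterate is a function of the expert's action, and therefore inherits Kalman's gain margin. If its validation loss is $\varepsilon^2$ times the smallest action variance, with $\varepsilon<1/2$, then its cost is at most $1+\varepsilon^2/(1-2\varepsilon)$ times optimal. This holds for nonlinear plants of any dimension and for any horizon. In linear-quadratic (LQ) problems, rollout loss and validation loss agree up to factors $(1\pm2\varepsilon)^{-2}$. We give versions for nonlinear networks trained with population gradients on stationary Gaussian LQ demonstrations.

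Conversely, we compute the exact worst-case cost of every Lipschitz, positively homogeneous policy over a family of LQ plants with identical demonstrations. For scalar actions, the formula shows that linear networks trained by DoPr are optimal to first order at a given validation loss. Finally, on a random LQ problem of dimension $n$, any optimizer that sees only the population gradients of a linear network needs $\Omega(n)$ steps to stabilize the plant with probability $2/3$.

## 1 Introduction

Optimizers are usually compared by the validation loss they reach. This comparison is unreliable under **test-time feedback** (TTF), where the model's outputs determine its later inputs. In continuous control, the gap between one-step error and rollout error can be exponential in the horizon (Simchowitz et al., 2025). Established remedies query the expert on new states (Ross et al., 2011), use its derivatives (Pfrommer et al., 2022), or change the data collection or the policy class (Zhang et al., 2025b).

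Zhang et al. (2026) proposed to change only the optimizer. DoPr multiplies each layer's gradient by the inverse second moment of that layer's inputs, a step called **activation preconditioning** (AP). It then passes the result to a standard **gradient preconditioner** (GP). Their analysis gives a one-step contraction of a subspace distance, but no guarantee on the rollouts of the trained policy. They ask whether offline preconditioning can control on-policy error, and suggest that AP is optimal in a worst-case sense. We address both points through one question:

> For which optimizers does a small validation loss imply a good rollout, with constants that do not depend on the plant?

The answer rests on a distinction from classical control. An optimal controller tolerates large distortions of its *output*: any gain above one half preserves stability (Kalman, 1964). It has no comparable tolerance for distortions of its *input*. An unfinished run of gradient descent distorts the input, because it learns different state directions at different speeds. Under the conditions below, an unfinished run of DoPr distorts only the output.

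**Contributions.** Throughout, the expert is optimal for a cost that is quadratic in the action, and DoPr is undamped with a rotation-equivariant GP.

**First**, we show that **under DoPr, validation loss certifies closed-loop performance with universal constants** (Theorem 2). The result covers linear networks of any depth on fixed features that realize the expert, on linear or nonlinear plants. It needs noiseless labels, full-rank batches and a zero-initialized first layer, or a zero last layer with injective hidden maps. Theorem 3 treats nonlinear networks with a zero first layer, on LQ problems with stationary Gaussian data and population gradients. Theorem 4 shows that the AP flow on square linear networks reaches the certified region in a time independent of the data.

**Second**, we determine **which errors are harmless**. Theorem 1 gives the exact worst-case cost of a Lipschitz, positively homogeneous policy over LQ plants that the demonstrations cannot distinguish. It follows that the structure DoPr preserves is necessary for a plant-independent guarantee. It also follows that, for scalar actions, no such policy improves on DoPr to first order at equal validation loss (Corollary 5.1).

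**Finally**, we show that **population gradients alone do not suffice** (Theorem 5). Any gradient-only optimizer, even a randomized one with unlimited memory, needs $\Omega(n)$ steps to stabilize a certain random plant with a linear network. With a positively homogeneous network of first-layer width $r$, it needs $\Omega(n/r)$ steps. Single-layer AP needs four.

The margins in Lemma 3.1 are classical. Their exact converse and their connection to the optimizer are, to our knowledge, new. Appendix A discusses earlier work, and Appendix B contains the proofs and limitations.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $M^+$ for the pseudoinverse. For a signal $u$, let $\|u\|_t^2=\int_0^t|u_{t'}|^2dt'$. A map $f$ is *homogeneous* if $f(cx)=cf(x)$ for all $c\ge0$.

## 2 Imitating an Optimal Expert under Test-Time Feedback

The plant has actions $a_t\in\mathbb R^m$ and evolves on $[0,T]$ by
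$$ds_t=\big(F(t,s_t)+B(t,s_t)a_t\big)dt+\sigma(t,s_t)\,dw_t .$$
A policy $\pi$ has cost
$$J(\pi)=\mathbb E^\pi\Big[\int_0^T\big(q(t,s_t)+|a_t|^2\big)dt+V(T,s_T)\Big],\qquad q\ge0 .$$
Coefficients and policies are locally bounded. Whenever we write $J(\pi)$, we assume that the closed loop has a solution on $[0,T]$.

**Assumption 2.1 (Optimal expert).** The value function $V$ is nonnegative and $C^{1,2}$, and
$$\partial_tV+\langle\nabla V,F\rangle+\tfrac12\operatorname{tr}(\sigma\sigma^\top\nabla^2V)+q=|\pi_\star|^2,\qquad \pi_\star=-\tfrac12B^\top\nabla V .$$
The expert is $\pi_\star$, and $J_\star:=J(\pi_\star)=\mathbb E\,V(0,s_0)<\infty$.

This is the Hamilton–Jacobi–Bellman equation. The learner knows none of $F,B,\sigma,q,V$.

**LQ problems.** Here $s\in\mathbb R^n$, $F=As$, the matrices $B,\sigma$ are constant, $\mathbb E|s_0|^2<\infty$, and $q=s^\top Qs$ with $Q\succeq0$. The expert is $\pi_\star(s)=Ks$, where
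$$K=-B^\top P,\qquad A^\top P+PA+Q=K^\top K,\qquad P\succeq0,$$
and $A+BK$ is Hurwitz. The terminal cost is $s^\top Ps$. The open-loop matrix $A$ may be unstable.

**Validation and rollout losses.** Following Zhang et al. (2026), define
$$\mathcal L_{\rm val}(\pi)=\frac1T\,\mathbb E^{\pi_\star}\!\int_0^T|\pi-\pi_\star|^2dt,\qquad \mathcal L_{\rm ideal}(\pi)=\frac1T\,\mathbb E^{\pi}\!\int_0^T|\pi-\pi_\star|^2dt .$$
Only the first can be measured offline. Let $\Gamma=\frac1T\mathbb E^{\pi_\star}\int_0^T\pi_\star\pi_\star^\top dt$ be the $m\times m$ second moment of the expert's *actions*. We assume that $\lambda:=\lambda_{\min}(\Gamma)>0$.

**The optimizer.** Fix a layer with weights $W$. At step $k$, let $G^{(k)}$ be its batch gradient of $\frac12|\pi-\pi_\star|^2$, and let $\Sigma^{(k)}$ be the batch second moment of its inputs.

**Definition 2.1 (Equivariant DoPr).** The update is
$$M^{(k)}=G^{(k)}(\Sigma^{(k)})^+,\qquad W^{(k+1)}=\kappa_kW^{(k)}-\eta_k\,\mathrm{GP}_k\big(M^{(0)},\dots,M^{(k)}\big).$$
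The step sizes $\eta_k$ and weight-decay factors $\kappa_k\in(0,1]$ are arbitrary. For every orthogonal $O$, we require
$$\mathrm{GP}_k(M^{(0)}O,\dots,M^{(k)}O)=\mathrm{GP}_k(M^{(0)},\dots,M^{(k)})\,O .$$

The definition covers SGD, momentum, Muon (exact or with Newton–Schulz iterations) and Shampoo. It does not cover Adam.

> **Problem Statement.** Bound $J(\pi)$ and $\mathcal L_{\rm ideal}(\pi)$ at every iterate using only the offline quantities $\mathcal L_{\rm val}(\pi)$ and $\lambda$. Decide whether other optimizers admit the same bound.

## 3 Which Errors Compound under Test-Time Feedback?

**A two-dimensional example.** Take
$$A=\begin{pmatrix}-1&0\\2&1\end{pmatrix},\qquad B=\begin{pmatrix}0\\-2\end{pmatrix},\qquad K=(1,1).$$
This is an LQ problem with $Q=0$, $P=K^\top K/2$ and $A+BK=-I$. Choose the noise so that the demonstrations have covariance $\operatorname{diag}(1,\delta)$.

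Gradient flow from zero gives the gain $(1-e^{-\tau},\,1-e^{-\delta\tau})$ at training time $\tau$. Its validation loss falls below $2\delta$ by time $\log(1/\delta)$. However, its closed loop has the eigenvalue $2e^{-\delta\tau}-1$, which stays positive until time $(\log2)/\delta$.

The AP flow gives the gain $(1-e^{-\tau})K$. When $e^{-\tau}=0.1$, its validation loss is about $0.01$, far above $2\delta$ for small $\delta$. Yet the next lemma shows that its cost is within $1.25\%$ of optimal.

### 3.1 The Expert's Margin

In an LQ problem, let $\gamma(N)$ be the smallest constant such that $\|Nd\|_t\le\gamma(N)\|e\|_t$ whenever
$$\dot d=(A+BK)d+Be,\qquad d_0=0. \tag{3.1}$$
This is a seminorm in $N$, and $\gamma(DN)\le\|D\|\gamma(N)$.

**Lemma 3.1 (Classical margins).**

(a) Under Assumption 2.1, suppose that $|\pi-\pi_\star|^2\le\rho|\pi|^2$ everywhere, with $\rho<1$. Then $J(\pi)\le J_\star/(1-\rho)$.

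(b) In an LQ problem, every solution of (3.1) satisfies $\|Kd\|_t\le2\|e\|_t$ and $|Kd_t|^2\le\|KB\|\,\|e\|_t^2$. In particular, $\gamma(K)\le2$.

(c) In an LQ problem, a linear policy $\hat K$ with $\gamma(\hat K-K)\le\theta<1$ satisfies
$$(1+\theta)^{-2}\mathcal L_{\rm val}\le\mathcal L_{\rm ideal}\le(1-\theta)^{-2}\mathcal L_{\rm val}. \tag{3.2}$$

If $|\pi-\pi_\star|\le\varepsilon|\pi_\star|$ everywhere and $\varepsilon<1/2$, then (a) applies with $\rho=\varepsilon^2/(1-\varepsilon)^2$ and gives
$$J(\pi)\le\Big(1+\frac{\varepsilon^2}{1-2\varepsilon}\Big)J_\star. \tag{3.3}$$

### 3.2 The Exact Worst Case

The hypothesis of Lemma 3.1(a) concerns every state, however rarely it is visited. We show that it cannot be weakened.

Fix $K\in\mathbb R^{m\times n}$ of full row rank. Let $\mathcal P(K)$ be the set of LQ problems with expert $K$ and $A+BK=-I$. For any $\Sigma\succ0$, take $\sigma\sigma^\top=2\Sigma$ and $s_0\sim N(0,\Sigma)$. Then all of these problems generate *the same demonstration process*, which is stationary with covariance $\Sigma$.

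For a policy $f$, let $\mathcal R(f)$ be the supremum of $J(f)/J_\star$ over problems in $\mathcal P(K)$, horizons, and noise-free rollouts from initial states with $J_\star>0$. Define
$$\rho(f)=\sup_{x:\ f(x)\ne Kx}\frac{|f(x)-Kx|^2}{|f(x)|^2}\in[0,\infty].$$

**Theorem 1 (Exact worst-case cost).** Let $f$ be Lipschitz and homogeneous. Then
$$\mathcal R(f)=\begin{cases}1/(1-\rho(f))&\text{if }\rho(f)<1,\\ \infty&\text{otherwise.}\end{cases}$$
Moreover, suppose that $f(x)\ne0$ for some $x\in\ker K$. Then for every $\alpha>0$, some problem in $\mathcal P(K)$ has a noise-free closed-loop trajectory that grows like $e^{\alpha t}$. If $f$ is linear, then $\mathcal L_{\rm ideal}(f)$ on that problem grows exponentially in $T$ under the demonstration noise, while $\mathcal L_{\rm val}(f)$ does not depend on the problem or on $T$.

A linear policy can therefore have finite $\mathcal R$ only if it equals $DK$ for some $m\times m$ matrix $D$. Its rows must lie exactly in the expert's row space.

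> **Key Takeaways**
> 1. Worst-case cost is determined by the largest *relative* action error.
> 2. Errors that rescale or mix the expert's actions are tolerated, up to relative size $1/2$, on every plant.
> 3. Any action taken at a state where the expert takes none is unstable on some plant with the same demonstrations.

## 4 Double Preconditioning Inherits the Expert's Margin

An average over demonstrations cannot control a supremum over all states in general. DoPr makes this possible by confining the policy to functions of the expert's action. The supremum is then over $m$ coordinates that the demonstrations excite.

### 4.1 Deep Linear Networks on Nonlinear Plants

Let $\varphi(t,s)\in\mathbb R^n$ be fixed features, possibly nonlinear, with $\pi_\star=K\varphi$. In LQ problems we take $\varphi=s$. The learner is $\pi=W_L\cdots W_1\varphi$, of any depth and widths. Labels are noiseless. Batches are arbitrary, provided that the second moment of $\varphi$ on each batch is invertible. We consider two training schemes.

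- **(i)** $W_1$ starts at zero and follows equivariant DoPr. The other layers follow any rule.
- **(ii)** $W_L$ starts at zero, all layers follow equivariant DoPr, and the products $W_\ell\cdots W_1$ with $\ell<L$ remain injective.

**Theorem 2 (Validation loss is a certificate).** Let Assumption 2.1 hold. Under (i) or (ii), every iterate has the form $\pi=D\pi_\star$ with $D\in\mathbb R^{m\times m}$. If
$$\varepsilon:=\sqrt{\mathcal L_{\rm val}(\pi)/\lambda}<\tfrac12,$$
then
$$J(\pi)\le\Big(1+\frac{\varepsilon^2}{1-2\varepsilon}\Big)J_\star .$$
In an LQ problem, moreover,
$$\frac{\mathcal L_{\rm val}(\pi)}{(1+2\varepsilon)^2}\le\mathcal L_{\rm ideal}(\pi)\le\frac{\mathcal L_{\rm val}(\pi)}{(1-2\varepsilon)^2}.$$

The bounds do not involve the horizon, the state dimension, the state covariance, or any stability constant of the plant. They hold at every iterate, whether or not training converges. By Theorem 1 applied to $(1-\varepsilon)K$ with $m=1$, the cost bound and the threshold $1/2$ are sharp.

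### 4.2 Nonlinear Networks

Now let $f(s)=h_\psi(Ws)$, where the head $h_\psi$ is an arbitrary network. Backpropagation may use any fixed convention at kinks, and we assume that the gradients are integrable.

**Theorem 3 (Nonlinear networks).** Consider an LQ problem whose demonstrations are stationary with law $N(0,\Sigma)$, where $\Sigma\succ0$. Let $W$ start at zero and follow equivariant DoPr with population gradients and moments. Let $\psi$ follow any rule. Then every iterate has the form
$$f(s)=g(Ks),\qquad g:\mathbb R^m\to\mathbb R^m .$$
If the head is updated using only its own parameters, activations and gradients, then for given $n$ the sequence of maps $g$ depends on the problem only through $\Gamma$ and $KK^\top$. Writing $\mathcal L=\mathcal L_{\rm val}(f)$, we have the following.

(a) Suppose that $m=1$ and the head is homogeneous, as is a bias-free leaky-ReLU network of any depth. If $\varepsilon:=\sqrt{2\mathcal L/\lambda}<1/2$, then (3.3) holds, and for every horizon
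$$\mathcal L_{\rm ideal}(f)\le\frac{2\mathcal L}{(1-2\varepsilon)^2}.$$

(b) Suppose that $g$ has a $\beta$-Lipschitz Jacobian, with $m$ arbitrary and biases allowed in the head. Run the expert $(s_t)$ and the learner $(\hat s_t)$ from the same initial state with the same noise. With probability at least
$$1-\|KB\|\,T\Big(81\beta^2\mathcal L+\frac{16}{\lambda}\big(\mathcal L+\beta\operatorname{tr}(\Gamma)\sqrt{\mathcal L}\big)\Big),$$
the learner's rollout exists on $[0,T]$ and satisfies
$$\int_0^T|f(\hat s_t)-K\hat s_t|^2dt\le4\int_0^T|f(s_t)-Ks_t|^2dt .$$

In (b), $\|KB\|$ is an inverse time scale of the feedback loop, and the horizon enters only linearly. The constant $\beta$ belongs to $g$, which is being trained to fit the identity map on $\mathbb R^m$. For a head updated as stated, it is unaffected by how weakly the demonstrations excite the other state directions.

### 4.3 Convergence, Nonzero Initialization and Noisy Labels

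Theorem 2 is useful once the loss is small. For the AP flow, this happens after a universal amount of training.

**Theorem 4 (Global convergence).** In the setting of Section 4.1, let $W_1,\dots,W_{L-1}\in\mathbb R^{n\times n}$ be invertible at $\tau=0$, and let $W_L$ be arbitrary. Run the flow $\dot W_\ell=-G_\ell\Sigma_\ell^{-1}$ in every layer. The solution exists for all $\tau\ge0$ and does not depend on the data distribution. The product $\hat K_\tau=W_L\cdots W_1$ satisfies
$$\hat K_\tau-K=\Psi_\tau(\hat K_0-K),\qquad\|\Psi_\tau\|\le e^{-\tau}.$$
If $W_L$ starts at zero, the bounds of Theorem 2 hold with $\varepsilon=e^{-\tau}$ for all $\tau>\log2$. In an LQ problem with arbitrary initial $W_L$, (3.2) holds with $\theta=e^{-\tau}(2+\gamma(\hat K_0))$ once $\theta<1$.

Because the flow does not depend on the data, it coincides with the flow on the learner's own states, whenever their second moment is invertible. In this setting, offline AP and on-policy AP produce the same weights.

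With imperfect labels, DoPr inherits the margin of the least-squares fit.

**Proposition 4.1 (Arbitrary labels).** In an LQ problem, run (i) or (ii) with full batches on a dataset with arbitrary labels and state second moment $\hat\Sigma\succ0$. Suppose that the least-squares gain $K_{\rm ls}$ has full row rank, and put $\gamma_{\rm ls}=\gamma(K_{\rm ls}-K)$. For an iterate, let $\hat\varepsilon^2$ be its mean squared training error in excess of that of $K_{\rm ls}$, divided by $\lambda_{\min}(K_{\rm ls}\hat\Sigma K_{\rm ls}^\top)$. Then (3.2) holds with
$$\theta=\gamma_{\rm ls}+\hat\varepsilon(2+\gamma_{\rm ls})$$
whenever $\theta<1$.

> **Key Takeaways**
> 1. Under the stated conditions, DoPr keeps the policy a function of the expert's action throughout training.
> 2. Validation loss then controls the rollout, at a threshold set by the action variance.
> 3. With a zero first layer, only that layer needs AP.

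## 5 Limits of Other Optimizers

**No policy does much better at the same loss.** Use the demonstrations of Section 3.2, and let $\nu=\mathcal L_{\rm val}/\operatorname{tr}\Gamma$ be the relative validation loss.

**Corollary 5.1.** Every Lipschitz homogeneous policy satisfies
$$\mathcal R\ge1+\frac{\nu}{1+2\sqrt\nu}.$$
For $m=1$ and $\nu<1/4$, every iterate in Theorem 2 satisfies
$$\mathcal R\le1+\frac{\nu}{1-2\sqrt\nu}.$$

For general $m$, Theorem 2 matches the lower bound on $\mathcal R-1$ to first order, up to the factor $\operatorname{tr}\Gamma/\lambda$. This factor equals $m$ when $\Gamma$ is isotropic.

**No other fixed preconditioner has a universal margin.**

**Corollary 5.2.** Let $m<n$, and let $\Phi\succ0$ not be a multiple of $\Sigma^{-1}$. Train a single linear layer from zero by the population flow $\dot W=-G\Phi$. For Lebesgue-almost every $K$, we have $\mathcal R(W_\tau)=\infty$ at every finite $\tau$, although $\mathcal L_{\rm val}(W_\tau)\to0$ exponentially.

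**Gradients alone do not suffice.** The plants behind Corollary 5.2 may depend on the iterate. The next result fixes a distribution of plants in advance.

A *gradient-only optimizer* repeatedly chooses network parameters and receives the exact gradient of $\mathcal L_{\rm val}$ there. Its choices may depend arbitrarily on past gradients and on private randomness. This includes full-batch Adam, Muon and Shampoo, with any schedule and initialization.

**Theorem 5 (Gradient-only lower bound).** For each $n\ge2$ there is a random LQ problem with $m=1$ and the following property. Let a gradient-only optimizer take $k$ steps on a Lipschitz homogeneous network $h_\psi(Ws)$ whose first layer has $r$ rows. For linear networks of any widths, one may set $r=1$. With probability at least
$$\frac12-\frac12\Big(\frac{10(kr+1)}{n}\Big)^{1/4},$$
the resulting closed loop has a noise-free trajectory that grows at least as fast as $e^{t/2}$, which is the open-loop rate. With probability $0.99$, the problem satisfies $\|A\|=O(\sqrt n)$ and $\operatorname{cond}(\Sigma)=O(n^2)$.

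On the same problem, single-layer AP from zero with step size $1/2$ produces $(1-2^{-k})K$. By (3.3), four steps bring its cost within $0.5\%$ of optimal.

The failure is also compatible with a small validation loss. After one high-variance coordinate is appended, the probability bound still holds, and a fixed policy has arbitrarily small relative loss (Appendix B.7).

## 6 Discussion

For an optimal expert, the results explain how an optimizer can improve rollouts without improving validation loss. Under the conditions of Section 4, DoPr leaves only errors that the expert's feedback loop absorbs. Over the plants of Section 3.2, the gain over any other fixed preconditioner is generically unbounded. For scalar actions, no first-order gain remains beyond it.

The analysis suggests experiments that would test the mechanism. The benefit of AP should be concentrated in the first layer, should be largest when that layer starts near zero, and should shrink as damping grows. Our arguments use squared loss and continuous actions, which leaves open the following question:

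> Is there a class of errors that autoregressive generation absorbs, and an optimizer for cross-entropy that makes only those errors?

## Appendix A: Extended Related Work

**Margins of optimal regulators.** Lemma 3.1 is a form of the margins of Kalman (1964) and Safonov and Athans (1977). Nonlinear and stochastic versions are due to Glad (1984) and Tsitsiklis and Athans (1984). The cost bound is the argument of relaxed dynamic programming (Lincoln and Rantzer, 2006). Soroka and Shaked (1984) showed that LQ regulators can be very sensitive to other perturbations. Theorem 1 gives an exact converse within a family of plants that share their demonstrations.

**Compounding error in imitation.** Bounds for linear imitation (Zhang et al., 2023), Jacobian matching (Pfrommer et al., 2022) and noise injection (Zhang et al., 2025b) involve stability constants of the system. Theorem 3(b) borrows from the last two works the idea of controlling the error's Jacobian along expert trajectories. Palan et al. (2020) and Havens and Hu (2021) impose optimality or stability as constraints on the fit, using a model of the plant. Seo (2026) studies how controller gains amplify validation error. Bin Mohaya et al. (2026) certify LQ imitators through a separately measured excess-cost statistic. Theorem 2 requires no model, constraint or rollout.

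**Activation preconditioning and feature learning.** AP is the input factor of KFAC (Martens and Grosse, 2015), and was used on its own by Benzing (2022). Zhang et al. (2024, 2025a) prove local contraction of a subspace distance for two-layer linear models. The latter work also treats one step of single-index learning. Du and Su (2026) analyze DoPr with Muon, under the name Newton–Muon, and separate it from gradient descent and Muon in softmax regression. Bernacchia et al. (2018) obtain exponential convergence of exact natural gradient on deep linear networks. None of these works bounds closed-loop cost. The confinement step of Theorem 3 applies, at every iteration, the observation of Brillinger (1982) and Li and Duan (1989) that regression on Gaussian inputs recovers an index direction.

**Oracle lower bounds.** The Wishart deflation argument in Theorem 5 is due to Braverman et al. (2020), who showed that accurate linear regression needs nearly linearly many gradients. We add a reduction from stabilization to sign prediction, and its extension to nonlinear networks.

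## Appendix B: Proofs

### B.1 Proof of Lemma 3.1

**(a)** Let $T_j$ be the first time that $|s_t|\ge j$, capped at $T$. Since $\langle\nabla V,Ba\rangle=-2\langle\pi_\star,a\rangle$, Assumption 2.1 and Itô's formula give
$$J_j:=\mathbb E^\pi\Big[\int_0^{T_j}(q+|\pi|^2)dt+V(T_j,s_{T_j})\Big]=J_\star+\mathbb E^\pi\int_0^{T_j}|\pi-\pi_\star|^2dt .$$
The last term is finite and at most $\rho J_j$. Hence $J_j\le J_\star/(1-\rho)$. Almost surely $T_j=T$ for large $j$, so Fatou's lemma finishes the proof.

**(b)** The Riccati equation gives
$$\tfrac{d}{dt}(d^\top Pd)+d^\top Qd+|Kd+e|^2=|e|^2 .$$
Integrating, $d_t^\top Pd_t+\|Kd+e\|_t^2\le\|e\|_t^2$. The triangle inequality yields the first claim. The second follows from $|Kd|^2\le\|B^\top PB\|\,d^\top Pd$ and $KB=-B^\top PB$.

**(c)** Run the expert and any policy $f$ with the same initial state and noise. Then
$$d=\hat s-s\quad\text{solves (3.1) with input}\quad\hat e_t=f(\hat s_t)-K\hat s_t. \tag{B.1}$$
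For $f=\hat K$ and $\Delta=\hat K-K$, we have $\hat e=\Delta s+\Delta d$ and $\|\Delta d\|_T\le\theta\|\hat e\|_T$. Therefore
$$(1-\theta)\|\hat e\|_T\le\|\Delta s\|_T\le(1+\theta)\|\hat e\|_T .$$
Square and take expectations. ∎

### B.2 Proof of Theorem 1

The upper bound is Lemma 3.1(a).

**A family of plants.** Let $S$ be symmetric with $0\prec S\preceq2I$, and let $B$ satisfy $KB=-S$. Set
$$A=-I-BK,\qquad P=K^\top S^{-1}K,\qquad Q=K^\top(2S^{-1}-I)K\succeq0. \tag{B.2}$$
Then $B^\top P=-K$ and $A^\top P+PA=-2P+2K^\top K$. So the Riccati equation holds, and the problem lies in $\mathcal P(K)$.

Fix $x$ with $y:=Kx\ne0$, and put $e=f(x)-y$. Define
$$Y=K^++\frac{(x-K^+y)y^\top}{|y|^2},$$
so that $KY=I$ and $Yy=x$. Take $B=-YS$. The noise-free closed loop is
$$\dot s=-s-YS\big(f(s)-Ks\big).$$
By homogeneity,
$$\text{if } Se=-cy,\ \text{ the trajectory from } x\text{ is } s_t=e^{(c-1)t}x. \tag{B.3}$$
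Define $c_\star=-2\langle e,y\rangle/|y|^2$. Then $|y|^2(1-c_\star)=|f(x)|^2-|e|^2$.

**The cost lower bound.** Let $\Pi=yy^\top/|y|^2$ and $S_\delta=2\Pi+\delta(I-\Pi)$, with $0<\delta\le2$. For these plants, $J_\star=x^\top Px=|y|^2/2$ and $P\succeq K^\top K/2$.

We have $S_0e=-c_\star y$, and (B.3) is valid for the differential equation with $S=S_0$. Since $f$ is Lipschitz, the trajectories converge uniformly on $[0,T]$ to $e^{(c_\star-1)t}x$ as $\delta\to0$. Dropping the state cost, we obtain for every $T$
$$\mathcal R(f)\ge\frac{2|f(x)|^2}{|y|^2}\int_0^Te^{2(c_\star-1)t}dt+e^{2(c_\star-1)T}.$$
Let $T\to\infty$.

- If $|e|<|f(x)|$, then $c_\star<1$, and the limit is $|f(x)|^2/(|f(x)|^2-|e|^2)$.
- If $|e|\ge|f(x)|$, the limit is infinite. Indeed, either $c_\star>1$, or $c_\star=1$ and $f(x)\ne0$.

This proves the formula when $f$ vanishes on $\ker K$.

**Exponential divergence.** Suppose that $1<c<c_\star$. Put $p=-e/c-y/2$, so that $\langle p,y\rangle=(c_\star/c-1)|y|^2/2>0$. The choice
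$$S^{-1}=\tfrac12I+\frac{pp^\top}{\langle p,y\rangle}$$
is admissible and satisfies $S^{-1}y=-e/c$. By (B.3), the trajectory from $x$ grows like $e^{(c-1)t}$.

Now let $Kx_0=0$ and $f(x_0)\ne0$. Take $x=x_0-\delta K^+f(x_0)$. Then $y=-\delta f(x_0)$ and $e\to f(x_0)$ as $\delta\downarrow0$, so $c_\star\to\infty$. Every rate $\alpha=c-1>0$ is therefore attained. In this case $\rho(f)\ge1$ and $\mathcal R(f)=\infty$, which completes the formula.

Finally, let $f=K+\Delta$ be linear. The vector $x$ is a closed-loop eigenvector with eigenvalue $\alpha$, and $\Delta x=e\ne0$. The contribution of $s_0\sim N(0,\Sigma)$ alone gives
$$\mathbb E|\Delta\hat s_t|^2\ge\lambda_{\min}(\Sigma)\,e^{2\alpha t}\,|e|^2/|x|^2 .$$
On the other hand, $\mathcal L_{\rm val}=\operatorname{tr}(\Delta\Sigma\Delta^\top)$. ∎

### B.3 Proof of Theorem 2 and Proposition 4.1

**Lemma B.1.** If $M^{(j)}v=0$ for all $j\le k$, then $\mathrm{GP}_k(M^{(0)},\dots,M^{(k)})v=0$.

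*Proof.* For $v\ne0$, let $O=I-2vv^\top/|v|^2$. Then $M^{(j)}O=M^{(j)}$ for all $j\le k$. Equivariance gives $\mathrm{GP}_k=\mathrm{GP}_kO$, and $Ov=-v$. ∎

Write $\hat K=W_L\cdots W_1$, $\Delta=\hat K-K$, $U_\ell=W_L\cdots W_{\ell+1}$ and $Z_\ell=W_{\ell-1}\cdots W_1$. Empty products are identities. Let $\hat\Sigma$ be the batch second moment of $\varphi$.

Layer $\ell$ has gradient $U_\ell^\top\Delta\hat\Sigma Z_\ell^\top$ and input second moment $Z_\ell\hat\Sigma Z_\ell^\top$. If $Z_\ell$ is injective, the pseudoinverse of the latter is $(Z_\ell^+)^\top\hat\Sigma^{-1}Z_\ell^+$. Hence
$$M_\ell=U_\ell^\top\Delta Z_\ell^+. \tag{B.4}$$

**Confinement.** Fix $x\in\ker K$. We show that $\hat Kx=0$ at every step.

In scheme (i), suppose that $W_1x=0$ at all steps so far. Then $\Delta x=0$ at those steps, and so $M_1x=0$ by (B.4). Lemma B.1 gives $W_1x=0$ at the next step.

In scheme (ii), let $v_\ell=Z_\ell^{(0)}x$. We claim that $W_\ell^{(k)}v_\ell$ is a positive multiple of $W_\ell^{(0)}v_\ell$ for every $\ell$ and $k$. Suppose that this holds up to step $k$. At these steps, $Z_\ell x$ is a positive multiple of $v_\ell$, and $\hat Kx=0$ because $W_L^{(0)}=0$. By (B.4),
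$$M_\ell Z_\ell x=U_\ell^\top\Delta x=0,$$
so $M_\ell v_\ell=0$. Lemma B.1 gives $W_\ell^{(k+1)}v_\ell=\kappa_kW_\ell^{(k)}v_\ell$, which proves the claim.

Thus $\hat K=DK$ in both schemes.

**The certificate.** We have
$$\mathcal L_{\rm val}=\operatorname{tr}\big((D-I)\Gamma(D-I)^\top\big)\ge\lambda\|D-I\|^2 .$$
So $\|D-I\|\le\varepsilon$, and $|\pi-\pi_\star|\le\varepsilon|\pi_\star|$ everywhere. This gives (3.3). In an LQ problem, $\gamma((D-I)K)\le2\varepsilon$ by Lemma 3.1(b), and Lemma 3.1(c) applies. ∎

**Proof of Proposition 4.1.** By the normal equations, all gradients are unchanged if the labels are replaced by $K_{\rm ls}s$. The confinement argument therefore gives $\hat K=DK_{\rm ls}$. The excess training error is
$$\operatorname{tr}\big((D-I)K_{\rm ls}\hat\Sigma K_{\rm ls}^\top(D-I)^\top\big),$$
so $\|D-I\|\le\hat\varepsilon$. Finally, $\hat K-K=(D-I)K_{\rm ls}+(K_{\rm ls}-K)$ and $\gamma(K_{\rm ls})\le2+\gamma_{\rm ls}$. Apply Lemma 3.1(c). ∎

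### B.4 Proof of Theorem 3

**Confinement.** Put $y=Ks$, and suppose that $W=CK$ at all steps so far. The backpropagated signal at the first layer is
$$\delta(y)=h_\psi'(Cy)^\top\big(h_\psi(Cy)-y\big),$$
which depends on $s$ only through $y$. Since $s$ is Gaussian, $\mathbb E[s\mid y]=\Sigma K^\top\Gamma^{-1}y$. Therefore
$$M=\mathbb E[\delta(y)s^\top]\Sigma^{-1}=\mathbb E[\delta(y)y^\top]\,\Gamma^{-1}K. \tag{B.5}$$
This matrix annihilates $\ker K$. By Lemma B.1, the next $W$ again has the form $CK$. Hence $f(s)=g(Ks)$ with $g(y)=h_\psi(Cy)$.

Now consider a second problem with the same $n$, $\Gamma$ and $KK^\top$. Its expert is $KO$ for some orthogonal $O$. If the two runs have had the same $(C,\psi)$ so far, then (B.5) shows that their matrices $M$ differ by the right factor $O$. Equivariance gives the same next $C$. The head sees the same distribution of inputs and labels, so it has the same next $\psi$.

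For the rest of the proof, write $e(y)=g(y)-y$ and use the coupling (B.1). Let $y_t=Ks_t$, so that $\hat e_t=e(y_t+Kd_t)$.

**(a)** The function $e$ is linear on each half-line, with slopes $\alpha_+$ and $\alpha_-$. Thus $\mathcal L=\lambda(\alpha_+^2+\alpha_-^2)/2$, and $|e(y)|\le\varepsilon|y|$ everywhere. This gives (3.3). By Lemma 3.1(b),
$$\|\hat e\|_T\le\varepsilon\big(\|y\|_T+2\|\hat e\|_T\big).$$
Hence $\mathcal L_{\rm ideal}\le\varepsilon^2\lambda/(1-2\varepsilon)^2$, as claimed.

**(b)** *Step 1: a pathwise bound.* Put $\omega=\|KB\|$ and $\xi(t)=\|\hat e\|_t$. Define
$$a^2=\int_0^T|e(y_t)|^2dt,\qquad b^2=\int_0^T\|\nabla e(y_t)\|^2dt .$$
Taylor's theorem gives
$$|\hat e_t|\le|e(y_t)|+\|\nabla e(y_t)\|\,|Kd_t|+\tfrac\beta2|Kd_t|^2 .$$
By Lemma 3.1(b), $\sup_{t'\le t}|Kd_{t'}|\le\sqrt\omega\,\xi(t)$ and $\|Kd\|_t\le2\xi(t)$. So, as long as the rollout exists,
$$\xi\le a+\sqrt\omega\,b\,\xi+\beta\sqrt\omega\,\xi^2 .$$

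Suppose that $\sqrt\omega\,b\le1/4$ and $\beta\sqrt\omega\,a\le1/9$. If $a>0$, then $\xi=2a$ would imply $2\le1+\frac12+\frac49$, which is false. Since $\xi$ is continuous and starts at zero, it stays below $2a$. If $a=0$, continuity similarly forces $\xi\equiv0$. In both cases $d$ stays bounded by (3.1), so the rollout exists on $[0,T]$.

By stationarity and Markov's inequality, the two conditions fail with total probability at most
$$\omega T\big(16\,\mathbb E\|\nabla e(y)\|^2+81\beta^2\mathcal L\big). \tag{B.6}$$

*Step 2: the loss controls the Jacobian.* Let $\tilde e(u)=e(\Gamma^{1/2}u)$ with $u\sim N(0,I_m)$. Let $c_j$ be the squared norm of its Hermite component of degree $j$. Then
$$\mathcal L=\sum_jc_j,\qquad \mathbb E\|\nabla\tilde e\|_F^2=\sum_jjc_j,\qquad \mathbb E\|\nabla^2\tilde e\|_F^2=\sum_jj(j-1)c_j .$$
The last quantity is at most $\beta^2(\operatorname{tr}\Gamma)^2$, because $\nabla e$ is $\beta$-Lipschitz. Using $j\le1+\sqrt{j(j-1)}$ and Cauchy–Schwarz,
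$$\lambda\,\mathbb E\|\nabla e\|^2\le\mathbb E\|\nabla\tilde e\|_F^2\le\mathcal L+\beta\operatorname{tr}(\Gamma)\sqrt{\mathcal L}.$$
Substitute this into (B.6). ∎

### B.5 Proof of Theorem 4

While $W_1,\dots,W_{L-1}$ are invertible, (B.4) gives
$$\dot W_\ell=-U_\ell^\top\Delta Z_\ell^{-1},\qquad\dot\Delta=-\Big(\sum_{\ell=1}^LU_\ell U_\ell^\top\Big)\Delta .$$
The data do not appear. Since $U_L=I$, the sum is at least $I$. Its propagator $\Psi_\tau$ therefore has norm at most $e^{-\tau}$.

It remains to exclude blow-up and loss of invertibility. For $\ell<L$,
$$W_{\ell+1}^\top\dot W_{\ell+1}=-U_\ell^\top\Delta Z_\ell^{-1}W_\ell^{-1}=\dot W_\ell W_\ell^{-1}.$$
Taking traces yields a conservation law:
$$\|W_{\ell+1}\|_F^2-\log\det(W_\ell^\top W_\ell)\ \text{ is constant.} \tag{B.7}$$
In addition,
$$\frac{d}{d\tau}\tfrac12\|\Delta\|_F^2\le-\|U_1^\top\Delta\|_F^2=-\|\dot W_1\|_F^2 .$$
So $W_1$ is bounded on bounded time intervals. By (B.7), a bound on $W_\ell$ gives a bound on $W_{\ell+1}$, so all layers are bounded. Also by (B.7), each $|\det W_\ell|$ with $\ell<L$ is bounded away from zero. On bounded time intervals the solution thus stays in a compact subset of the domain of the vector field, and it exists for all time.

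If $\hat K_0=0$, then $\hat K_\tau=(I-\Psi_\tau)K$. The certificate in Appendix B.3 used only $\|D-I\|\le\varepsilon$, so it applies. In general, $\gamma(\hat K_\tau-K)\le e^{-\tau}(\gamma(\hat K_0)+2)$, and Lemma 3.1(c) applies. ∎

### B.6 Proof of Corollaries 5.1 and 5.2

**Corollary 5.1.** We may assume that $\rho(f)<1$. Then
$$\mathcal L_{\rm val}\le\rho(f)\,\mathbb E|f(s)|^2\le\rho(f)\big(\sqrt{\operatorname{tr}\Gamma}+\sqrt{\mathcal L_{\rm val}}\big)^2 .$$
Thus $\rho(f)\ge\nu/(1+\sqrt\nu)^2$, and Theorem 1 gives the lower bound.

For $m=1$, an iterate of Theorem 2 is $DK$ with $|D-1|=\sqrt\nu$. The upper bound follows from (3.3). ∎

**Corollary 5.2.** Let $H=\Sigma\Phi$. The flow is $W_\tau=K-Ke^{-\tau H}$. The matrix $H$ is diagonalizable with positive eigenvalues, so the loss tends to zero exponentially. At $\tau=0$ we have $\rho=\infty$.

If $\mathcal R(W_\tau)<\infty$ for some $\tau>0$, then by Theorem 1, $\ker K$ is invariant under $e^{-\tau H}$. Since $H$ is a polynomial in $e^{-\tau H}$, the kernel is also invariant under $H$. So the matrix obtained by stacking $K$ and $KH$ has rank at most $m$.

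This is a polynomial condition on $K$. It does not hold identically: $H$ is not scalar, so some $v$ has $Hv\notin\operatorname{span}(v)$, and some full-rank $K$ has $Kv=0$ and $KHv\ne0$. The condition therefore holds only on a null set. ∎

### B.7 Proof of Theorem 5

Let $\mathcal W(n,N)$ be the law of $XX^\top$, where $X$ is an $n\times N$ standard Gaussian matrix. We use the following facts about $\Sigma\sim\mathcal W(n,N)$ (Muirhead, 1982, Section 3.2).

- **(W1)** Partition $\Sigma$ so that the block $\Sigma_{22}$ has size $j$. Then $\Sigma_{11}-\Sigma_{12}\Sigma_{22}^{-1}\Sigma_{21}$ has law $\mathcal W(n-j,N-j)$ and is independent of $(\Sigma_{21},\Sigma_{22})$. Given $\Sigma_{22}$, the columns of $\Sigma_{21}$ are independent with law $N(0,\Sigma_{22})$.
- **(W2)** If $N>n+1$, then $\mathbb E\,\Sigma^{-1}=I/(N-n-1)$.
- **(W3)** For fixed $x\ne0$, the ratio $|x|^2/(x^\top\Sigma^{-1}x)$ has law $\chi^2_{N-n+1}$.

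**The instance.** Draw $\Sigma\sim\mathcal W(n,n+3)$ and $\zeta\sim N(0,I_n)$ independently. Let $\mathbf e_1$ be the first basis vector, and set
$$v=\Sigma^{-1}\mathbf e_1,\qquad K=v^\top,\qquad B=-\frac{3\zeta}{2\langle v,\zeta\rangle}.$$
Complete the problem by (B.2) with $S=3/2$, and use demonstrations with covariance $\Sigma$. The open-loop matrix has eigenvalue $1/2$ along $B$.

The bound on $\|A\|$ follows from $\|BK\|=\frac32|\zeta||v|/|\langle v,\zeta\rangle|$. The bound on $\operatorname{cond}(\Sigma)$ follows from $\mathbb E\operatorname{tr}\Sigma^{-1}=n/2$ and the standard estimate $\mathbb E\|\Sigma\|=O(n)$.

**Step 1: a gradient reveals at most $r$ products with $\Sigma$.** The label $y=Ks$ satisfies $\mathbb E[sy]=\mathbf e_1$, which is known. Given $\Sigma W^\top$, Gaussian conditioning determines the law of $Ws$, the conditional means of $s$ and $y$ given $Ws$, and
$$\operatorname{Cov}(s,y\mid Ws)=\mathbf e_1-\Sigma W^\top(W\Sigma W^\top)^+W\mathbf e_1 .$$
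These determine the gradient in all parameters. For a linear network with product $\hat K$, the single vector $\Sigma\hat K^\top$ suffices.

We may therefore regard the optimizer as making $kr$ adaptive matrix-vector queries. Let $\mathcal T$ be its transcript, including its private randomness. Then $\zeta$ is independent of $(\Sigma,\mathcal T)$, and the output policy $f$ is determined by $\mathcal T$.

**Step 2: stabilization requires predicting a sign.** The rays through $B$ and $-B$ are invariant under the noise-free closed loop. Their growth rates are $\frac12+f(B)$ and $\frac12-f(-B)$. If both are below $\frac12$, then $f(B)<f(-B)$. This means that
$$\operatorname{sign}\big(f(\zeta)-f(-\zeta)\big)=\operatorname{sign}\langle v,\zeta\rangle .$$
Let $\alpha=\mathbb E[\operatorname{sign}\langle v,\zeta\rangle\mid\mathcal T,\zeta]$. The displayed event has probability at most $\frac12+\frac12\mathbb E|\alpha|$.

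Let $v'$ be a fresh draw from the conditional law of $v$ given $\mathcal T$. Averaging over $\zeta$ gives
$$(\mathbb E|\alpha|)^2\le\mathbb E\big[\operatorname{sign}\langle v,\zeta\rangle\operatorname{sign}\langle v',\zeta\rangle\big]=\tfrac2\pi\,\mathbb E\arcsin\cos\angle(v,v')\le\mathbb E|\cos\angle(v,v')| .$$
The vector $u=v'/|v'|$ depends only on $\mathcal T$ and fresh randomness, so we may count it as one more query. Put $p=kr+1$. We may assume that $p<n$, since otherwise the theorem is trivial. It suffices to prove
$$\mathbb E|\cos\angle(v,u)|\le\sqrt{10p/n}. \tag{B.8}$$

**Step 3: the queries see little of $\Sigma^{-1}$.** Orthonormalize the queries, adding more if needed, so that they span a $p$-dimensional space with projection $\Pi$.

Rotate the first query to a coordinate vector. By (W1), its answer is independent of the Schur complement $\Sigma'\sim\mathcal W(n-1,n+2)$ on the orthogonal hyperplane. Given that answer, later queries are equivalent to queries to $\Sigma'$. Moreover, the compression of $\Sigma^{-1}$ to the hyperplane is $(\Sigma')^{-1}$.

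By induction, the compression of $\Sigma^{-1}$ to $\ker\Pi$ is the inverse of a $\mathcal W(n-p,n-p+3)$ matrix. Two applications of (W2) give
$$\mathbb E\,u^\top\Sigma^{-1}u\le\mathbb E\operatorname{tr}(\Pi\Sigma^{-1})=\frac n2-\frac{n-p}2=\frac p2 .$$

**Step 4: the expert is large relative to what is seen.** Partition off the first coordinate, and write $v=v_1(1,-z)$ with $z=\Sigma_{22}^{-1}\Sigma_{21}$. By (W1), $1/v_1$ has law $\chi^2_4$ and is independent of $z$, and $z\sim N(0,\Sigma_{22}^{-1})$ given $\Sigma_{22}$. By (W3), $|z|^2$ is distributed as a ratio $\chi^2_{n-1}/\chi^2_5$ of independent variables. Thus
$$\mathbb E\frac{v_1}{|v|^2}=4\,\mathbb E\frac1{1+|z|^2}=\frac{20}{n+4}.$$
Cauchy–Schwarz gives $|\langle u,v\rangle|^2\le(u^\top\Sigma^{-1}u)\,v_1$. Applying Cauchy–Schwarz again, now to the expectation, yields
$$\mathbb E|\cos\angle(v,u)|\le\sqrt{\frac p2\cdot\frac{20}{n+4}},$$
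which implies (B.8). ∎

**Small validation loss.** Append an independent coordinate of known variance $\Lambda$, on which $K$ has entry $1$ and $B$ has entry $0$. Steps 1–4 are unchanged. The policy that outputs this coordinate has relative validation loss $v_1/(\Lambda+v_1)$, which tends to zero as $\Lambda\to\infty$.

### B.8 Limitations

**Damping.** The plant-independent guarantee needs exact AP. By Corollary 5.2, a fixed damping $\mu>0$ generically destroys it when $\Sigma$ is anisotropic. On a given LQ plant the loss of margin is gradual. The damped single-layer flow has error $-Ke^{-\tau\Sigma(\Sigma+\mu I)^{-1}}$, so (3.2) holds with
$$\theta=e^{-\tau}\Big(2+\big(e^{\tau\mu/\lambda_{\min}(\Sigma)}-1\big)\|K\|\,\gamma(I)\Big)$$
whenever $\theta<1$.

**Discrete time.** For a discrete-time LQ expert, the identity in the proof of Lemma 3.1(b) has right side $e^\top(I+B^\top PB)e$. The two-sided bound in Theorem 2 then holds with $2$ replaced by $1+\|I+B^\top PB\|^{1/2}$, and with the corresponding threshold on $\varepsilon$. The exact formula in Theorem 1 is proved only in continuous time.

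**Scope.** Theorem 3 needs Gaussian data, population gradients and a zero first layer. It certifies the iterates but does not prove that nonlinear training converges. We do not treat Adam as the GP, rank-deficient batches, moving averages of the covariance, or cross-entropy losses.
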